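\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\TV}{D_{\mathrm{TV}}}

\title{How To Bound Your Learner: A One-Step Proof for\\ Imitation Learning with Expert Intervention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In active imitation learning, an expert may take control when the learner is about to make a costly decision. The main theorem of Liu et al.\ (2023) bounds the sub-optimality of such a learner by $pH+\delta\epsilon_bH^2$. Here $H$ is the horizon, $p$ the intervention threshold, $\delta$ the intervention rate, and $\epsilon_b$ the imitation loss on intervened states. The known proof makes two comparisons of returns, expert against teacher and teacher against learner. We prove the theorem from a single one-step inequality for the difference between the expert's and the learner's value functions. The proof uses only the Bellman equation and the definition of total variation. It treats the 0-1 and total variation losses together, allows a stochastic expert, and gives $(1-\delta)pH+\delta\epsilon_bH^2$. For a deterministic expert, a small change yields a bound that charges only the learner's first mistake.
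\end{abstract}

\section{Introduction}

Imitation Learning (IL) trains a policy from an expert's decisions instead of from rewards. Its basic difficulty is that one mistake can lead the learner to states on which it was never trained. For Behavior Cloning (BC), an error rate $\epsilon_b$ can therefore cost order $\epsilon_bH^2$ over $H$ steps~\cite{bc}. DAgger~\cite{dagger} makes the dependence on $H$ linear, provided that no single mistake is expensive.

Liu et al.~\cite{adapmen} proposed AdapMen, which sorts mistakes by their cost. Its \emph{teaching policy} $\pi'$ follows the learner $\pi$ unless the learner's decision loses more than $p$ in the expert's Q-value, in which case it follows the expert $\pi^*$. Their main result, Theorem~5.1, is
\begin{equation}\label{eq:target}
J(\pi^*)-J(\pi)\le pH+\delta\epsilon_bH^2 .
\end{equation}
Their proof inserts the teacher's return $J(\pi')$ and estimates each of the two resulting differences by its own telescoping sum. The version for total variation (TV) loss, their Theorem~C.2, also draws on an analysis of how state distributions evolve.

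We work instead with the \emph{value gap} $g_h=V_h^{\pi^*}-V_h^{\pi}$, that is,
\[
g_h(s)=Q_h^{\pi^*}(s,\pi^*)-Q_h^{\pi}(s,\pi).
\]
Put the teacher's action into both terms. This costs at most $p$ in the first term, and at most $H$ times the imitation loss in the second. The two terms now share an action, so the rewards cancel and only the gap at the next state remains:
\[
g_h(s_h)\le p+H\cdot(\text{loss at }s_h)+\E\,[\,g_{h+1}(s_{h+1})\mid s_h\,].
\]
Summing along the teacher's trajectory gives (\ref{eq:target}).

The whole argument is about as long as a proof of the policy difference identity, which the earlier proof needs twice. Tab.~\ref{tab:proofs} compares the ingredients. We also deduce the horizon-linear bounds of~\cite{adapmen} from it.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Proof & Telescoping sums & Uses $J(\pi')$ & Supporting results \\ \hline
\cite{adapmen}, 0-1 loss & 2 & yes & Lemma A.1 \\ \hline
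\cite{adapmen}, TV loss & 2 & yes & Lemmas A.1, A.4, A.5, Theorem 6.2 \\ \hline
Here, both losses & 1 & no & none \\ \hline
\end{tabular}
\caption{Ingredients of the proofs of (\ref{eq:target}). Numbers refer to the arXiv version of~\cite{adapmen}.}
\label{tab:proofs}
\end{table}

\section{Related Work}

\textbf{Imitation Learning.}
Ross and Bagnell~\cite{bc} analyze BC by conditioning on whether a mistake has occurred. Ross et al.~\cite{dagger} analyze DAgger through policies that switch from learner to expert at a fixed time. Rajaraman et al.~\cite{limits} establish the tabular rate $|\gS|H^2/N$, and Foster et al.~\cite{foster} measure imitation error on whole trajectories. The idea of paying only for the first mistake, used in Theorem~\ref{thm:first}, comes from this line of work.

\textbf{Learning with Interventions.}
Wagener et al.~\cite{sailr} trigger interventions by thresholding an advantage function. Concurrently with~\cite{adapmen}, Xue et al.~\cite{ts2c} study the same Q-value rule in the discounted setting. Their Theorem~3.4 compares the assisted policy with the expert, with a factor analogous to our $1-\delta$, and their Theorem~3.2 compares it with the learner. More recently, Zhang et al.~\cite[Theorem~1]{uopd} compare assisted and unassisted returns by a policy difference identity. Each of these three theorems corresponds to one half of the proof in~\cite{adapmen}. That two-part argument is the simplest earlier proof of (\ref{eq:target}) known to us.

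\textbf{Telescoping Arguments.}
The policy difference lemma is due to Kakade and Langford~\cite{kakade}. Telescoping an arbitrary function of the state underlies reward shaping~\cite{shaping} and the generalized lemma in~\cite[Lemma~1]{mamba}. Recursions for a difference of value functions are also familiar from the analysis of greedy policies~\cite{singh} and of regret~\cite{azar}. We claim no novelty for these techniques. Our contribution is the observation that running the expert--learner gap along the trajectory of a third policy, the teacher, proves (\ref{eq:target}) in one step.

\section{Background}

Let $(\gS,\gA,\gP,H,r,\rho)$ be a Markov decision process with transition kernel $\gP$, horizon $H$, rewards $r(s,a)\in[0,1]$ and initial distribution $\rho$. The state and action spaces may be discrete or continuous (standard Borel). Policies may be stochastic and may depend on the step $h$. The expert $\pi^*$ is an arbitrary policy.

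We write $Q_h^\pi(s,a)\in[0,H]$ for the expected reward over steps $h,\dots,H$ when $a$ is played at $s$ and $\pi$ is followed afterwards. For a policy $\nu$, put $Q_h^\pi(s,\nu)=\E_{a\sim\nu_h(\cdot|s)}Q_h^\pi(s,a)$. The value function is $V_h^\pi(s)=Q_h^\pi(s,\pi)$, with $V_{H+1}^\pi=0$, and the return is $J(\pi)=\E_{s\sim\rho}V_1^\pi(s)$. The Bellman equation reads
\begin{equation}\label{eq:bellman}
Q_h^\pi(s,a)=r(s,a)+\E_{s'\sim\gP(\cdot|s,a)}V_{h+1}^\pi(s').
\end{equation}
The TV distance between distributions $\mu$ and $\nu$ is the total mass of the positive part $(\mu-\nu)_+$. Hence, for $0\le f\le H$,
\begin{equation}\label{eq:tv}
\E_\mu f-\E_\nu f\le\int f\,d(\mu-\nu)_+\le H\,\TV(\mu,\nu).
\end{equation}

\section{Teacher-Student Interaction Model}

We recall the model of~\cite{adapmen}, keeping the step index explicit. Fix a learner $\pi$ and a threshold $p\ge0$, and let
\[
D_h(s)=Q_h^{\pi^*}(s,\pi^*)-Q_h^{\pi^*}(s,\pi),\qquad I_h(s)=\mathbb{I}\big(D_h(s)>p\big).
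\]
The teaching policy is
\[
\pi'_h(\cdot|s)=
\begin{cases}
\pi^*_h(\cdot|s)&\text{if } I_h(s)=1,\\
\pi_h(\cdot|s)&\text{if } I_h(s)=0.
\end{cases}
\]
By this definition,
\begin{equation}\label{eq:teacher}
Q_h^{\pi^*}(s,\pi^*)-Q_h^{\pi^*}(s,\pi')=\big(1-I_h(s)\big)D_h(s)\le\big(1-I_h(s)\big)\,p .
\end{equation}

From now on, $s_1,\dots,s_{H+1}$ are the states visited by $\pi'$. The intervention rate is $\delta=\frac1H\sum_{h=1}^H\E\,I_h(s_h)$. The buffer distribution $\beta$ is the law of $(h,s_h)$, for uniform $h\in\{1,\dots,H\}$, conditioned on $I_h(s_h)=1$. Since $p\ge0$, we have $I_h(s)=1$ exactly when $\pi_h(\cdot|s)\neq\pi'_h(\cdot|s)$. These definitions therefore agree with Eqs.~(2) and~(3) of~\cite{adapmen}.

The imitation loss may be any function satisfying
\[
\ell_h(s,\pi,\pi')\ \ge\ e_h(s):=\TV\big(\pi_h(\cdot|s),\pi'_h(\cdot|s)\big).
\]
This covers both the 0-1 loss $\mathbb{I}(\pi_h(\cdot|s)\ne\pi'_h(\cdot|s))$ and the TV loss. For a deterministic expert, $e_h(s)$ at an intervened state is the probability that the learner picks a wrong action. Because $e_h$ vanishes wherever $I_h$ does,
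\begin{equation}\label{eq:buffer}
\sum_{h=1}^H\E\,e_h(s_h)=\delta H\,\E_{(h,s)\sim\beta}\,e_h(s)\le\delta H\,\E_{(h,s)\sim\beta}\,\ell_h(s,\pi,\pi').
\end{equation}
If $\delta=0$, expectations over $\beta$ are read as zero.

\section{Analysis}\label{sec:analysis}

We begin with the infinite sample case. The following statement contains Theorems~5.1 and~C.2 of~\cite{adapmen}. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
If $\E_{(h,s)\sim\beta}\,\ell_h(s,\pi,\pi')\le\epsilon_b$, then
\[
J(\pi^*)-J(\pi)\le(1-\delta)\,pH+\delta\epsilon_bH^2\le pH+\delta\epsilon_bH^2 .
\]
\end{theorem}

\noindent\textbf{Remark 1.} Each step incurs one of two charges: $p$ if the learner keeps control, and $He_h(s_h)$ if the expert takes over. A teacher that never intervenes gives a DAgger-type estimate on the learner's states. A teacher that always intervenes gives the BC estimate on the expert's states.

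\medskip
\noindent\textbf{Remark 2.} Section~4 of~\cite{adapmen} also considers a student $\pi^+$ that is trained on the buffer and agrees with $\pi$ wherever $I_h=0$. This reading matters for the 0-1 loss, which equals $1$ on the buffer before training. The proof applies verbatim to $\pi^+$, with $\pi'$, $\beta$ and $\delta$ held fixed. Indeed, the bound in (\ref{eq:teacher}) concerns only $\pi'$, and the TV distance between $\pi^+$ and $\pi'$ still vanishes wherever $I_h$ does.

\medskip
Say that $D$ has \emph{tail scale} $\sigma$ if
\[
\frac1H\sum_{h=1}^H\Pr\big(D_h(s_h)>\sigma(1+t)\big)\le \exp(-t)\qquad\text{for all }t\ge0 .
\]
The sub-exponential assumption in Corollary~5.2 of~\cite{adapmen} gives this with $\sigma=\gO(\epsilon_b)$, and that corollary follows.

\begin{corollary}\label{cor:tail}
Under the hypothesis of Theorem~\ref{thm:main}, suppose that $p=\sigma(1+\log H)$ and that $D$ has tail scale $\sigma=\gO(\epsilon_b)$. Then $J(\pi^*)-J(\pi)\le pH+\epsilon_bH=\tilde{\gO}(\epsilon_bH)$.
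\end{corollary}

Since our inequality holds state by state, it can be weighted by the probability that the learner has not yet departed from the teacher.

\begin{theorem}\label{thm:first}
If the expert is deterministic, then
\[
J(\pi^*)-J(\pi)\le pH+H\Big(1-\E\prod_{h=1}^H\big(1-e_h(s_h)\big)\Big).
\]
\end{theorem}

\noindent\textbf{Remark 3.} By (\ref{eq:buffer}) and $1-\prod_h(1-e_h)\le\sum_he_h$, this is never weaker than (\ref{eq:target}). It can be stronger by a factor of $H$. Take $p=0$ and two absorbing states. In the first, which has initial probability $\eta>0$, the expert's action earns $1$ and the learner's earns $0$. In the second, the two policies agree. Then $\delta=\eta$ and $\epsilon_b=1$, so (\ref{eq:target}) gives $\eta H^2$, while Theorem~\ref{thm:first} gives the exact gap $\eta H$.

\medskip
We turn to the finite sample case, with finite $\gS$ and a deterministic expert. In round $i=1,\dots,N$, one episode is collected with the teacher of the current learner $\hat\pi_i$. The output $\hat\pi$ draws $i$ uniformly and follows $\hat\pi_i$ for a whole episode.

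\begin{corollary}\label{cor:finite}
If after each round the learner adopts the expert's action at every intervened pair $(h,s)$, and changes nothing else, then
\[
J(\pi^*)-\E J(\hat\pi)\le pH+\frac{|\gS|H^2}{N}.
\]
For any update rule, if $p=\sigma(1+\log(HN))$ and $D$ has tail scale $\sigma=\gO(|\gS|/N)$ in every round, then $J(\pi^*)-\E J(\hat\pi)\le pH+H/N=\tilde{\gO}(|\gS|H/N)$.
\end{corollary}

Theorem~5.3 of~\cite{adapmen} states the first bound for a different learner, with the average intervention rate as an extra factor in the second term. We do not claim that factor. Appendix~\ref{app:review} gives an example in which it fails. This does not affect their main theorem.

\section{Conclusion}

The guarantee for Q-value-based intervention follows from a local fact. In one step of the teacher, the expected gap between expert and learner falls by at most the threshold plus $H$ times the imitation loss. One summation gives the main theorem of~\cite{adapmen} for both of its losses, without any estimate of the teacher's return.

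\appendix

\section{Proofs of Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $g_h=V_h^{\pi^*}-V_h^\pi$. At each step of the teacher's trajectory,
\begin{align*}
g_h(s_h)&=Q_h^{\pi^*}(s_h,\pi^*)-Q_h^{\pi}(s_h,\pi)\\
&\overset{(a)}{\le}\big(1-I_h(s_h)\big)p+He_h(s_h)+Q_h^{\pi^*}(s_h,\pi')-Q_h^{\pi}(s_h,\pi')\\
&\overset{(b)}{=}\big(1-I_h(s_h)\big)p+He_h(s_h)+\E\,[\,g_{h+1}(s_{h+1})\mid s_h\,].
\end{align*}
Here (a) applies (\ref{eq:teacher}) to the first term and (\ref{eq:tv}), with $f=Q_h^\pi(s_h,\cdot)$, to the second. In (b), the rewards in (\ref{eq:bellman}) cancel. Take expectations and sum over $h$. Since $g_{H+1}=0$, the definition of $\delta$ and (\ref{eq:buffer}) give
\[
J(\pi^*)-J(\pi)=\E\,g_1(s_1)\le(1-\delta)\,pH+\delta\epsilon_bH^2. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tail}}

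\begin{proof}
The tail bound at $t=\log H$ gives $\delta\le1/H$. Substitute this into Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}

\begin{proof}
Fix $(h,s)$ and write $e=e_h(s)$. We have $\pi_h(\cdot|s)\ge(1-e)\,\pi'_h(\cdot|s)$ as measures. Indeed, either the two distributions coincide, or $\pi'_h(\cdot|s)$ is a point mass at an action that $\pi$ plays with probability $1-e$. As $Q_h^\pi\ge0$ and $V_h^{\pi^*}\le H$, this and (\ref{eq:teacher}) give
\[
V_h^\pi(s)\ge(1-e)\,Q_h^\pi(s,\pi'),\qquad
V_h^{\pi^*}(s)\le eH+(1-e)\big(p+Q_h^{\pi^*}(s,\pi')\big).
\]
Subtracting, and cancelling the rewards as before,
\[
g_h(s_h)\le p+He_h(s_h)+\big(1-e_h(s_h)\big)\,\E\,[\,g_{h+1}(s_{h+1})\mid s_1,\dots,s_h\,].
\]
Multiply by $w_h=\prod_{t<h}(1-e_t(s_t))\in[0,1]$. Since $w_{h+1}$ depends only on $s_1,\dots,s_h$, taking expectations yields
\[
\E[w_hg_h(s_h)]\le p+H\,\E[w_h-w_{h+1}]+\E[w_{h+1}g_{h+1}(s_{h+1})].
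\]
Sum over $h$ and use $w_1=1$ and $g_{H+1}=0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:finite}}

\begin{proof}
Let $\delta_i$ be the intervention rate of $\hat\pi_i$. Theorem~\ref{thm:main} with the TV loss and $\epsilon_b=1$ gives
\[
J(\pi^*)-\E J(\hat\pi)\le pH+\frac HN\,\E\sum_{i=1}^NH\delta_i .
\]
The last expectation is the expected total number of interventions. Once the learner adopts the expert's action at $(h,s)$, we have $D_h(s)=0\le p$ in all later rounds. Each of the $|\gS|H$ pairs thus triggers at most one intervention, which proves the first claim. For the second claim, the tail bound at $t=\log(HN)$ gives $H\delta_i\le1/N$ for every $i$.
\end{proof}

\section{Review of the Previous Analysis}\label{app:review}

\textbf{Infinite sample case.}
Liu et al.~\cite{adapmen} obtain $J(\pi^*)-J(\pi')\le pH$ from policies that switch between $\pi'$ and $\pi^*$. They obtain $J(\pi')-J(\pi)\le\delta\epsilon_bH^2$ from a second family, switching between $\pi$ and $\pi'$. The two local differences bounded in step (a) of Appendix~\ref{app:main} are the summands of these two expansions, which appear in their Eq.~(4). Telescoping the gap removes the need to derive either expansion. For the TV loss, they bound a Q-value difference by propagating state distributions to the end of the episode. The standard inequality (\ref{eq:tv}) does the same at a single state.

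\medskip
\noindent\textbf{Finite sample case.}
The first assertion of their Theorem~5.3 is the bound $pH+\bar\delta\,|\gS|H^2/N$, up to constants and logarithms, where $\bar\delta=\frac1N\sum_i\delta_i$. The learner in its proof is normalized exponentiated gradient with step size $1/2$.

Take $H=1$, one state and two actions. The expert's action earns $1$ and the other earns $0$. Let $N\ge2$ and $p=N^{-2}$. The probability $q_i$ of the wrong action in round $i$ is non-increasing, and an intervention occurs exactly when $q_i>p$. From the uniform start, $q_i=1/(1+\exp((i-1)/2))$ for as long as interventions continue. Hence at most $1+4\log N$ rounds have an intervention, and
\[
pH+\bar\delta\,\frac{|\gS|H^2}{N}\le\frac{2+4\log N}{N^2},
\qquad\text{whereas}\qquad
J(\pi^*)-J(\hat\pi)=\frac1N\sum_{i=1}^Nq_i\ge\frac1{2N}.
\]
No logarithmic factor closes this gap, so that assertion does not hold as stated.

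\end{document}
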